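# Maximal Gini Covariance for Feature Screening in Monotone Additive Transformation Models

Claude

*Autonomous unpublished manuscript*

**Abstract** Screening theorems usually assume that every active predictor has a large marginal utility. We remove this assumption for the model $H(Y)=\sum_j g_j(X_j)+\varepsilon$. Here $H$ is strictly monotone, the $g_j$ are monotone, and all are unknown; at most $s$ of the $p\ge n$ continuous predictors are active; and the error is independent of the predictors. No moment or smoothness condition is imposed. The loss is the mean absolute change in the conditional distribution function of $Y$ caused by discarding predictors. For independent predictors we prove a dimension-free inequality that bounds this joint loss by the Euclidean norm of the discarded marginal effects. Hence keeping the $d\ge s$ predictors with the largest Gini covariance, maximized over monotone scores, has loss $O(\sqrt{s\log p/n})$ and takes $O(pn\log n)$ operations. For $d\le p^{1-\eta}$ with $\eta>0$ fixed, no procedure has a better rate, even in the Gaussian linear model. For a Gaussian copula whose unknown correlation matrix has eigenvalues between known positive constants, a polynomial-time procedure attains the same rate up to a factor $\log^4 n$.

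**Keywords** ultrahigh dimension; Gini covariance; variable screening; transformation model; minimax rate

**2000 MR Subject Classification** 62G08; 62C20; 60E15

## 1 Introduction

When the number $p$ of predictors is far larger than the sample size $n$, it is common to rank the predictors one at a time and discard most of them. Fan and Lv [10] used the Pearson correlation for this purpose, and Li et al. [18] used Kendall's tau. Zhang, Liu, Zhang and Wang [25] proposed the Gini correlation. They sought one inexpensive procedure for linear, monotone additive and transformation models that asks little more of the data than continuous distributions.

The guarantee in [25], like those of Fan, Feng and Song [9] and Zhu et al. [26], rests on an assumed separation between the signals of active and inactive predictors. It does not say how much is lost when the separation fails. The question is delicate for two reasons. An unknown transformation creates interactions of every order, and many individually weak predictors may together determine the response.

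In this paper we answer the question for a class containing all three models, in which the transformation, the additive components and the error distribution are unknown at the same time. The main tool is the following inequality. For a sum $T$ of arbitrary independent variables $Z_j$, an independent copy $T'$ and a bounded nondecreasing $f$,
$$E|f(T)-f(T')|\le 15\Big\{\sum_j \mathrm{Var}\,E[f(T)\mid Z_j]\Big\}^{1/2}.$$
Thus the Gini mean difference is controlled by the main effects alone, however many summands there are. With $s$ active and independent predictors, one pass of marginal rank screening then attains the rate $\sqrt{s\log p/n}$, which is already the minimax rate of the Gaussian linear model. Under a well-conditioned Gaussian copula, marginal effects can cancel. We recover the rate there up to a power of $\log n$, without assuming that the correlation matrix or its inverse is sparse.

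Other related results need more structure or a signal condition. Plan and Vershynin [22] and Neykov, Liu and Cai [20] allow an unknown link, but their index is linear in Gaussian predictors. Cai and Zhang [7] assume that the response and predictors jointly have a Gaussian copula. Klusowski and Tian [17] give guarantees in terms of marginal projections, and Gamarnik and Gaudio [12] treat sparse isotonic regression in terms of marginal concordances. For threshold functions of uniform random signs, lower bounds on the main effects are due to Gotsman and Linial [13]; see also Keller and Klein [15]. Our reduction of a product distribution to random signs follows Blais, O'Donnell and Wimmer [5], who used it to bound noise sensitivity. To our knowledge, the inequality above and the resulting screening rates are new.

Section 2 presents the marginal procedure and its theory. Section 3 treats correlated predictors. Section 4 gives analytic examples, and Section 5 contains the proofs.

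## 2 Maximal Gini Screening Procedure

### 2.1 Gini Covariance and Its Maximal Version

Let $X=(X_1,\dots,X_p)^T$ have continuous marginal distribution functions $F_j$. Let $G$ be the distribution function of $Y$, which may have atoms, and put $U=G(Y-)\in[0,1]$. The Gini covariance of $U$ with $X_j$ is
$$u_j=\mathrm{cov}(U,F_j(X_j))=\tfrac14E\{(U-U')\,\mathrm{sign}(X_j-X_j')\},\tag{2.1}$$
where $(U',X_j')$ is an independent copy of $(U,X_j)$. Extended Gini covariances [23] replace $F_j$ by other increasing scores. We use all such scores, and define the *maximal Gini covariance*
$$\omega_j=\sup\big\{|\mathrm{cov}(U,a(F_j(X_j)))| : a \text{ nondecreasing},\ \mathrm{Var}\,a(F_j(X_j))\le1\big\}.$$
If $m_j(x)=E(U\mid X_j=x)$ is monotone, the Cauchy–Schwarz inequality gives $\omega_j^2=\mathrm{Var}\,m_j(X_j)$.

### 2.2 Model and Loss

We use the following conditions.

**C1.** There are a set $\mathcal A$ with $|\mathcal A|\le s$, real-valued monotone functions $g_j$, and nondecreasing functions $f_y:\mathbb R\to[0,1]$, jointly measurable in $y$ and their argument, such that
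$$P(Y>y\mid X)=f_y\Big(\sum_{j\in\mathcal A}g_j(X_j)\Big)\quad\text{for all }y.$$

**C2.** The predictors are independent and have continuous distribution functions.

Each $g_j$ may increase or decrease. Condition C1 holds when $H(Y)=\sum_{j\in\mathcal A}g_j(X_j)+\varepsilon$, with $H$ strictly monotone and $\varepsilon$ independent of $X$. It therefore includes Models 1–3 of [25] with independent errors. It also includes binary and ordinal models with an unknown monotone link.

For a retained set $M\subset\{1,\dots,p\}$, define
$$L(M)=E\int\big|P(Y\le y\mid X)-P(Y\le y\mid X_M)\big|\,dG(y).$$
This is the absolute-value analogue of the numerator of the conditional dependence coefficient of Azadkia and Chatterjee [2]. It lies in $[0,1]$ and vanishes exactly when $Y$ is independent of $X$ given $X_M$.

Under C1,
$$m(X):=E(U\mid X)=f\Big(\sum_{j\in\mathcal A}g_j(X_j)\Big),\qquad f=\int f_y\,dG(y).$$
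Let $X^*$ be a conditionally independent copy of $X$ given $X_M$. The Gini mean difference left unexplained by $M$ is
$$D(M)=E|m(X)-m(X^*)|.$$

**Lemma 2.1.** *Under C1, $L(M)\le D(M)$. Under C1–C2, each $m_j$ is monotone, $\omega_j=0$ for $j\notin\mathcal A$, and*
$$D(\{j\}^c)=4|u_j|\le\sqrt2\,\omega_j,\qquad D(M)\le4\sum_{j\notin M}|u_j|.$$

The identity is a continuous form of the equality between influences and first-order Fourier coefficients of monotone Boolean functions [21]. If each $u_j$ is estimated within $\sqrt{\log p/n}$, the last bound yields a small loss only when $n\gg s^2\log p$. Passing to $\omega_j$ will reduce this to $n\gg s\log p$.

### 2.3 Maximal Gini Screening

Given an i.i.d. sample $(X_i,Y_i)$, $i\le n$, let $R_{ij}$ be the rank of $X_{ij}$ in column $j$, and let $\widehat U_i=n^{-1}\#\{k:Y_k<Y_i\}$. Put
$$\widehat\omega_j=\max\Big\{\Big|\frac1n\sum_{i=1}^na_{R_{ij}}\widehat U_i\Big| : a_1\le\dots\le a_n,\ \sum_i a_i=0,\ \frac1n\sum_ia_i^2\le1\Big\}.\tag{2.2}$$
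Let $\widehat M$ index the $d$ largest values of $\widehat\omega_j$, with ties broken arbitrarily.

The statistic (2.2) is the larger of the sample standard deviations of the increasing and decreasing isotonic fits of $\widehat U$ on $X_j$. It is a rank version of Bartholomew's statistic [3]. Sorting and pooling adjacent violators compute all $p$ statistics in $O(pn\log n)$ operations.

### 2.4 Theoretical Properties

Throughout, $p\ge n\ge3$, $s\ge1$ and $\lambda=\sqrt{\log p/n}$.

**Theorem 2.2.** *Let $Z_1,\dots,Z_k$ be independent real random variables with sum $T$, and let $T'$ be an independent copy of $T$. If $f$ is nondecreasing and $Ef(T)^2<\infty$, then*
$$E|f(T)-f(T')|\le15\Big\{\sum_{j=1}^k\mathrm{Var}\,E[f(T)\mid Z_j]\Big\}^{1/2}.\tag{2.3}$$
*Consequently, under C1–C2, every set $M$ satisfies*
$$L(M)\le D(M)\le15\Big(\sum_{j\notin M}\omega_j^2\Big)^{1/2}.\tag{2.4}$$

**Theorem 2.3.** *Under C1–C2, there is an absolute constant $C$ such that the following hold with probability at least $1-1/p$.*

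*(a) If $d\ge s$, then*
$$L(\widehat M)\le C\sqrt{\frac{s\log p}{n}},$$
*and $\widehat M$ contains every $j$ with $D(\{j\}^c)>C\lambda$.*

*(b) For any $s\le p$, any $d\geq 1$ and every set $B$,*
$$E\int\big|P(Y\le y\mid X_B)-P(Y\le y\mid X_{B\cap\widehat M})\big|\,dG(y)\le C\sqrt{|B|\Big(\frac1d+\frac{\log p}n\Big)},$$
*where the expectation is over a new observation.*

Part (a) gives sure screening in terms of joint importance. Part (b) needs no sparsity. With the customary choice $d=[n/\log n]$, it shows that the screen preserves the information in every small set $B$ up to $C\sqrt{|B|\log p/n}$.

**Theorem 2.4.** *Let $s\le d\le p/32$. For every rule $\widetilde M$ that retains at most $d$ predictors, there is an $s$-sparse linear model with independent standard normal predictors and error in which*
$$EL(\widetilde M)\ge\frac1{4\pi}\min\Big\{1,\sqrt{\frac{s\log(p/2d)}{2n}}\Big\}.$$

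For $s\le d\le p^{1-\eta}$ with $\eta>0$ fixed and $p$ large, the minimax risk under C1–C2 is therefore of order $\min\{1,\sqrt{s\log p/n}\}$. It is attained by $\widehat M$.

## 3 Iterative Screening

With correlated predictors, an active variable may be marginally independent of the response. We now replace C2 by the following condition.

**C3.** The $F_j$ are continuous, and the variables $W_j=\Phi^{-1}(F_j(X_j))$ satisfy $W\sim N(0,\Sigma)$. The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.

The bound $\kappa$ is given, while $\Sigma$ and the $F_j$ are unknown. Put
$$\ell=\log n,\qquad \Lambda=\sqrt{2\ell},\qquad h=\ell^{-1/2},\qquad q(x)=\Phi(-|x|).$$
Let $x_l=lh$, where $l$ runs over the integers with $q_l:=q(x_l)\ge\lambda^2\ell^2$. Define
$$\psi_l(x)=\cos^2\Big\{\frac{\pi(x-x_l)}{2h}\Big\}I(|x-x_l|\le h),\qquad \bar\psi_l=\int\psi_l\,d\Phi.$$
A *median of means* is the median of the averages over $\lceil40\log p\rceil$ blocks of equal size. Split the sample into four parts of size $n_0=[n/4]$.

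**Step 1.** From the first part, form $\widehat F_j(x)=(1+\#\{i:X_{ij}\le x\})/(n_0+2)$. For any other observation, set $\widehat W_j=\Phi^{-1}(\widehat F_j(X_j))$, and let $\widehat U$ be the proportion of first-part responses smaller than $Y$.

**Step 2.** Split the second part into $\lceil\kappa^2\ell\rceil$ equal batches, and start from $\vartheta=0$. On each batch in turn, pair the observations. Estimate $\mathrm{cov}(\widehat W_k,\widehat U-\vartheta^T\widehat W)$ by the median of means $\widehat\zeta_k$ of half the products of the paired differences. Replace $\vartheta$ by $\vartheta+\widehat\zeta/\kappa$, soft-thresholded at $\lambda\ell^{3/2}/\kappa$. Call the final vector $\widehat\theta$.

**Step 3.** For each $j$, let $Z$ be $\widehat W$ with its $j$th coordinate replaced by $1$. Put $v_0=0$ and $\eta_0=\lambda/(2\Lambda)$. Run through the third part, $i=1,\dots,n_0$, setting
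$$\gamma_{ik}=\frac{\sinh(\eta_0v_{i-1,k})}{\lambda\Lambda\sum_{k'}\cosh(\eta_0v_{i-1,k'})},\qquad r_i=\widehat W_{ij}-\gamma_i^TZ_i,\qquad v_i=v_{i-1}+r_iZ_i.$$
Define the residual $e_j=\widehat W_j-(n_0^{-1}\sum_i\gamma_i)^TZ$, and put $\widehat c_j=n_0^{-1}\sum_ir_i\widehat W_{ij}$.

**Step 4.** On the fourth part, let $T_{jl}$ be the median of means of
$$\widehat U\big[\{\psi_l(\widehat W_j)-\bar\psi_l\}e_j-\widehat c_j\psi_l'(\widehat W_j)\big].\tag{3.1}$$
Let $\widehat M_{\rm it}$ index the $d$ largest values of
$$\widehat\tau_j=\Big(\widehat\theta_j^2+\sum_lT_{jl}^2/q_l\Big)^{1/2}.$$
If the sample is too small to form the blocks, retain any $d$ predictors.

**Theorem 3.1.** *Under C1 and C3, if $d\ge s$, then with probability at least $1-1/p$,*
$$L(\widehat M_{\rm it})\le C_\kappa\sqrt{\frac{s\log p}{n}}\,\log^4n,$$
*where $C_\kappa$ depends only on $\kappa$. The procedure takes $O(np^2)$ operations.*

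Since C3 allows $\Sigma=I$, Theorem 2.4 shows that this rate is optimal up to the factor $\log^4n$ when $d\le p^{1-\eta}$. We do not know whether some logarithmic factor is necessary. Condition C3 excludes designs with a diverging eigenvalue, such as a fixed positive equicorrelation.

Step 2 estimates the average derivatives of $m$ through Stein's identity, as in [20, 22]. Step 4 finds effects that are confined to a small part of the range of a predictor. Step 3 plays the role of the nodewise regression of Zhang and Zhang [24], and uses the exponentiated gradient algorithm of Kivinen and Warmuth [16].

Up to logarithms, the available bound on the bias of a single $\widehat\tau_j$ is $\sqrt s\,\lambda$, which is too large to sum over $s$ predictors. The proof shows that the same bound holds for the Euclidean norm of all $p$ biases caused by correlation.

## 4 Examples

**Example 1 (the linear score is not enough).** Let the $X_j$ be independent and uniform on $(0,1)$, let $a=2^{-1/s}$, and let
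$$Y=I\Big\{\sum_{j\le s}I(X_j>a)\ge1\Big\}.$$
Then C1–C2 hold, $U=Y/2$ and $D(\emptyset)=1/4$. For $j\le s$,
$$u_j=\frac{1-a}8\sim\frac{\log2}{8s},\qquad \omega_j^2=\frac{1-a}{16a}\sim\frac{\log2}{16s}.$$
Thus (2.4) fails for every constant if $\omega_j$ is replaced by $u_j$. The active Gini covariances lie below the sampling noise $n^{-1/2}$ when $n\ll s^2$, whereas Theorem 2.3 gives a vanishing loss once $n\gg s\log p$.

**Example 2 (monotonicity alone is not enough).** Take $2^k$ disjoint groups of $k$ independent uniform predictors. Let $Y=1$ if all predictors in some group exceed $1/2$, and $Y=0$ otherwise. This is the tribes function [21]. Since $P(Y=0)\to1/e$, the quantity $D(\emptyset)$ stays away from zero. However, $\sum_j\omega_j^2\le k2^{-k}\to0$. So (2.4) does not extend to all coordinatewise monotone models.

**Example 3 (marginal cancellation).** Under C3, let $\Sigma_{12}=\rho\ne0$ and $H(Y)=W_1-\rho W_2+\varepsilon$, with $\varepsilon$ independent of $X$. The active predictor $X_2$ is independent of $Y$, so it has no marginal signal of any kind. Theorem 3.1 applies for every strictly monotone $H$ and every error distribution.

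## 5 Proofs of the Theorems

Constants $C,c>0$ may change from line to line. We write $|\cdot|_2$ and $|\cdot|_\infty$ for vector norms, and $\|\cdot\|_2$ for the $L^2$ norm.

*Proof of Lemma 2.1.* Let $T$ and $T^*$ be the additive indices at $X$ and $X^*$. Jensen's inequality gives
$$L(M)\le\int E|f_y(T)-f_y(T^*)|\,dG(y).$$
All the differences have the sign of $T-T^*$, so the right side equals $D(M)$.

Under C2, $m_j(x)=Ef(g_j(x)+\sum_{k\in\mathcal A\setminus\{j\}}g_k(X_k))$ is monotone for $j\in\mathcal A$, and $m_j$ is constant otherwise. When only $X_j$ is resampled, the sign of the change in $m$ is determined by the pair $(X_j,X_j^*)$. Hence
$$D(\{j\}^c)=E|m_j(X_j)-m_j(X_j^*)|.$$
This equals $4|u_j|$ by (2.1), and is at most $\sqrt2\,\omega_j$. Resampling the discarded coordinates one at a time gives the last assertion. □

The next lemma is used for both independent and correlated predictors.

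**Lemma 5.1.** *Fix pairs $\{z_j,z_j'\}$ of real numbers and $t>0$, and put $b_j=\min(1,|z_j-z_j'|/t)$. Order the pairs independently and uniformly at random as $(Z_j,Z_j')$. Let $T=\sum Z_j$, $T'=\sum Z_j'$ and $T^{(j)}=T-Z_j+Z_j'$. If $f$ is nondecreasing and $\sum b_j^2\ge1$, then*
$$E|f(T)-f(T')|\le2\sum_jb_jE|f(T)-f(T^{(j)})|.$$

*Proof.* After an increasing affine change in the argument of $f$, we may write $T=\sum a_j\epsilon_j$ and $T'=-T$. Here $a_j=|z_j-z_j'|/t$, and the $\epsilon_j$ are independent random signs. By monotonicity,
$$I_j:=E|f(T)-f(T^{(j)})|=2E\{f(T)\epsilon_j\}.$$
Write $T=S+V$, where $S$ contains the terms with $a_j\ge1$ and $V$ the others. Put $Q=|f(S+V)-f(S-V)|$. Since $V$ is symmetric and independent of $S$,
$$E(Q|V|)=2E\{f(T)V\}=\sum_{a_j<1}b_jI_j.\tag{5.1}$$

Suppose first that all $a_j<1$. Then $Q=|f(T)-f(T')|$ is a nondecreasing function of $|V|$, so $EQ\cdot E|V|\le E(Q|V|)$. Also $EV^4\le3(EV^2)^2$, so Hölder's inequality gives $E|V|\ge(EV^2/3)^{1/2}\ge1/2$. The claim follows from (5.1).

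Now suppose that $a_1\ge1$, say. Reversing the signs in $S$ one at a time gives
$$E|f(T)-f(T')|\le EQ+\sum_{a_j\ge1}I_j.$$
The part of $EQ$ on $\{|V|>1\}$ is bounded by (5.1). For the remaining part, condition on $x=S-a_1\epsilon_1$ and $v=|V|\le1$. The conditional mean of $|f(T)-f(T^{(1)})|-Q$ equals
$$f(x+a_1-v)-f(x-a_1+v)\ge0.$$
Thus $E\{QI(|V|\le1)\}\le I_1$. Adding the bounds proves the lemma. □

*Proof of Theorem 2.2.* Let $Z'$ be an independent copy of $Z$, with sum $T'$. Put $f_j(z)=E[f(T)\mid Z_j=z]$, $w=\sum_j\mathrm{Var}f_j(Z_j)$ and $\Gamma=E|f(T)-f(T')|$. By monotonicity,
$$E\{|f(T)-f(T^{(j)})|\mid Z_j,Z_j'\}=|f_j(Z_j)-f_j(Z_j')|.$$
For any nonnegative functions $b_j$ of $(Z_j,Z_j')$, the Cauchy–Schwarz inequality therefore gives
$$\sum_jE\{b_j|f(T)-f(T^{(j)})|\}\le\Big(2w\sum_jEb_j^2\Big)^{1/2}.\tag{5.2}$$

If $\sum_jP(Z_j\ne Z_j')\le12$, replace the summands one at a time and apply (5.2) with $b_j=I(Z_j\ne Z_j')$. This gives $\Gamma\le\sqrt{24w}$.

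Otherwise take $b_j=\min(1,|Z_j-Z_j'|/t)$, and choose $t>0$ by continuity so that $\sum Eb_j^2=12$. The function $\varrho(Z,Z')=(\sum b_j^2)^{1/2}$ is a metric. Since $3^{-x}\le1-2x/3$ on $[0,1]$,
$$P\{\varrho(Z,Z')<2\}\le3^4\prod_jE3^{-b_j^2}\le81e^{-8}<1/36.$$
Two points in an open ball of radius one are at distance less than two. Hence every such ball has probability at most $1/6$. With $\mu=Ef(T)$, it follows that
$$E\{|f(T)-f(T')|I(\varrho<1)\}\le2E\{|f(T)-\mu|I(\varrho<1)\}\le\tfrac13E|f(T)-\mu|\le\tfrac13\Gamma.$$
On $\{\varrho\ge1\}$, condition on the unordered pairs and apply Lemma 5.1, followed by (5.2). We obtain $\Gamma\le\Gamma/3+2\sqrt{24w}$. Since $3\sqrt{24}<15$, this proves (2.3).

For (2.4), apply (2.3) to $Z_j=g_j(X_j)$, $j\in\mathcal A\setminus M$, and to
$$\bar f(x)=Ef\Big(x+\sum_{j\in\mathcal A\cap M}g_j(X_j)\Big).$$
Monotonicity gives $D(M)=E|\bar f(T)-\bar f(T')|$, and $E[\bar f(T)\mid Z_j]=m_j(X_j)$. □

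*Proof of Theorem 2.3.* Regard (2.2) as a seminorm $N_j$ of the vector $(\widehat U_i)$. It is at most $n^{-1/2}|\cdot|_2$. On vectors that are monotone in $X_{ij}$, it equals the sample standard deviation $\mathrm{sd}_n$. With $\zeta_i=U_i-m_j(X_{ij})$, we get
$$|\widehat\omega_j-\omega_j|\le\max_i|\widehat U_i-U_i|+|\mathrm{sd}_n(m_j)-\omega_j|+N_j(\zeta).$$
We show that each term is at most $C\lambda$, except with probability $p^{-3}$.

For the first term, use the Dvoretzky–Kiefer–Wolfowitz inequality. For the second, use [19, Theorem 10]: for variables in $[0,1]$, the root of the unbiased sample variance differs from the standard deviation by more than $\sqrt{2x/(n-1)}$ with probability at most $2e^{-x}$.

For the third, condition on column $j$. The $\zeta_i$ are then independent and centered, and each lies in an interval of length one. Symmetrization and the contraction principle give $EN_j(\zeta)\le\sqrt{\pi/2}\,EN_j(\xi)$ for a standard normal vector $\xi$. The projection of $\xi$ onto the monotone cone has mean squared length $\sum_{i\le n}1/i$ [1]. Hence $EN_j(\zeta)\le C\sqrt{\log n/n}$. Convex concentration [6, Theorem 6.10] gives
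$$P\{N_j(\zeta)>EN_j(\zeta)+x\}\le e^{-nx^2/2}.$$

A union bound now shows that $\max_j|\widehat\omega_j-\omega_j|\le C\lambda$ with probability at least $1-1/p$. We work on this event.

If $d\ge s$ and an active $j$ is discarded, then some inactive predictor is retained, so $\omega_j\le2C\lambda$. Part (a) follows from (2.4) and Lemma 2.1.

For (b), the centered variables $m_j(X_j)$ are orthogonal projections of $U$ onto mutually orthogonal spaces, so $\sum\omega_j^2\le1/4$. Every discarded $j$ therefore has $\omega_j\le(4d)^{-1/2}+2C\lambda$. By independence, $(X_B,Y)$ again satisfies C1–C2, with the same $\omega_j$. Apply (2.4) to this pair. □

*Proof of Theorem 2.4.* Put $a=\log(p/2d)\ge4\log2$ and $\beta^2=a/(2n)$. Draw distinct indices $j_1,\dots,j_s$ uniformly, and let $Y=\beta\sum_iX_{j_i}+\varepsilon$.

Condition on $j_2,\dots,j_s$. Let $\mathbb P$ be the joint law of $j_1$ and the data, and let $\mathbb Q$ be this law with the term $\beta X_{j_1}$ removed. Then $\mathrm{KL}(\mathbb P,\mathbb Q)=n\beta^2/2=a/4$, and
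$$\mathbb Q(j_1\in\widetilde M)\le d/(p-s+1)\le e^{-a}.$$
The data processing inequality gives $\mathbb P(j_1\in\widetilde M)\le(a/4+\log2)/a\le1/2$. The same holds for each $j_i$. So $J=\mathcal A\setminus\widetilde M$ satisfies $E\sqrt{|J|}\ge E|J|/\sqrt s\ge\sqrt s/2$.

Now fix $\mathcal A$ and $M$ with $J=\mathcal A\setminus M$ nonempty. The variable $V=\sum_{j\in J}X_j$ is symmetric and independent of $X_M$. With $Y'$ an independent copy of $Y$,
$$L(M)\ge E\{m(X)\,\mathrm{sign}V\}=\frac1\pi\arcsin\mathrm{corr}(Y-Y',V)\ge\frac{\beta\sqrt{|J|}}{\pi\sqrt{2(1+s\beta^2)}}.$$
The average risk is thus at least $(4\pi)^{-1}\min(1,\beta\sqrt s)$, and some choice of indices has at least this risk. □

We turn to Theorem 3.1. From now on C1 and C3 hold, and constants may depend on $\kappa$. Since $L\le1$, we may assume that $n$ exceeds a constant depending on $\kappa$ and that
$$\sqrt s\,\lambda\ell^4\le1.\tag{5.3}$$
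We regard $g_j$ and $m$ as functions of $W$, which preserves monotonicity.

Let $\varphi$ be the standard normal density and $x_*=\max_lx_l$. Since $\lambda^2\ge1/n$, we have $x_*\le\Lambda$, and there are at most $C\ell$ grid points. The logarithmic derivatives of $q$ and $\varphi$ are bounded in absolute value by $1+|x|$, and $q\le\sqrt{\pi/2}\,\varphi$. Hence
$$q(x)\asymp q_l\ \text{ and }\ \varphi(x)\ge cq_l\ \text{ for }|x-x_l|\le3h,\qquad P(|W_j-x_l|\le3h)\le Cq_l.\tag{5.4}$$
Likewise $q(x_*)\le C\lambda^2\ell^2$. Also $\sum_l\psi_l\le1$, with equality on $[-x_*,x_*]$.

Let $\Theta=\Sigma^{-1}$, and let $\varphi_\Sigma$ be the density of $W$. Define
$$\nu_k(dw)=\varphi_\Sigma(w)\,m(dw_k,w_{-k})\,dw_{-k},$$
where $m(dw_k,w_{-k})$ is the Stieltjes measure in coordinate $k$. Each $\nu_k$ has constant sign, and $\nu_k=0$ for $k\notin\mathcal A$. For bounded $F$ with bounded continuous gradient, integration by parts gives
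$$\int F\,d\nu_k=E\big[m(W)\{F(W)(\Theta W)_k-\partial_kF(W)\}\big].\tag{5.5}$$
Put
$$\theta_k=\int d\nu_k,\qquad \mu_{jl}=\int\psi_l(w_j)\,d\nu_j,\qquad B^l_{jk}=\int\{\psi_l(w_j)-\bar\psi_l\}\,d\nu_k.$$
Then $\Sigma\theta=\mathrm{cov}(W,U)$. In particular $\theta^T\Sigma\theta\le\mathrm{Var}\,U$, so $|\theta|_2\le\sqrt\kappa$.

**Lemma 5.2.** *For every $l$, $\sum_{j,k}(B^l_{jk})^2\le C\ell q_l$.*

*Proof.* Take numbers $A_{jk}$ with $\sum A_{jk}^2=1$, and define a vector field by $F_k(w)=\sum_jA_{jk}\{\psi_l(w_j)-\bar\psi_l\}$. By (5.5),
$$\sum_{j,k}A_{jk}B^l_{jk}=E\{m(W)(F^T\Theta W-\mathrm{div}F)\}.$$
The second-order Stein formula [4], after a linear change of variables, states that
$$E(F^T\Theta W-\mathrm{div}F)^2=E(F^T\Theta F)+E\,\mathrm{tr}\{(\nabla F)^2\}.$$
Since $EF=0$, the Gaussian Poincaré inequality bounds the right side by
$$(\kappa^2+1)\sum_{j,k}E(\partial_jF_k)^2=(\kappa^2+1)E\psi_l'(W_1)^2\le C\ell q_l.$$
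Use $0\le m\le1$ and take the supremum over $(A_{jk})$. □

The next lemma replaces (2.4) for correlated predictors.

**Lemma 5.3.** *For every $M$, with $J=\mathcal A\setminus M$,*
$$D(M)\le C\ell^{9/4}\Big(\sum_{j\in J}\sum_l\mu_{jl}^2/q_l\Big)^{1/2}+Cs\lambda^2\ell^4.$$

*Proof.* We first reduce to independent resampling. Put $\sigma=1/(2\ell)$. The conditional covariance of $W_J$ given $W_M$ has eigenvalues in $[1/\kappa,\kappa]$. We may therefore write $W_J=V+\sigma\xi$, with $\xi$ standard normal and independent of $(V,W_M)$. Let $W'_J=V+\sigma\xi'$ for a further independent standard normal $\xi'$, and let $W'_M=W_M$.

Given $W_M$, the canonical correlations of $W_J$ and $W_J'$ are at most $1-\sigma^2/\kappa$. By the Hermite expansion, the same bound holds for the correlation between any functions of these two vectors. Apply this to the indicators of the level sets of $m$, and integrate over the level. This gives
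$$D(M)\le\kappa\sigma^{-2}E|m(W)-m(W')|.\tag{5.6}$$

Next we choose weights. Let $\Delta_j=g_j(W_j)-g_j(W_j')$ and $b_j=\chi(\Delta_j)$, where $\chi$ is defined as follows. If $\sum_JP(\Delta_j\ne0)\le4\kappa\ell$, take $\chi(x)=I(x\ne0)$. Otherwise take $\chi(x)=\min(1,|x|/t)$, with $t$ chosen so that $\sum_JEb_j^2=4\kappa\ell$.

In the second case we use [8, Theorem 1]: if centered jointly Gaussian blocks $\Xi_j$ have covariance matrix at most $r$ times its block diagonal, then $E\prod_j\phi_j(\Xi_j)\le\prod_j\{E\phi_j(\Xi_j)^r\}^{1/r}$ for nonnegative $\phi_j$. The blocks $(W_j,W_j')$ satisfy the hypothesis with $r=2\kappa$. Indeed, their averages have covariance $\Sigma_{JJ}-\sigma^2I/2$, and their differences are i.i.d. and independent of the averages. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$P\Big(\sum_Jb_j^2<1\Big)\le e\prod_J(Ee^{-b_j^2})^{1/(2\kappa)}\le e/n.$$

Let $\mathcal E_j$ be the event that $|W_j|\le x_*$, $|W_j'|\le x_*$ and $|W_j-W_j'|\le h$. Then
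$$P(\mathcal E_j^c)\le4q(x_*)+2/n\le C\lambda^2\ell^2.$$
Let $W^{(j)}$ be $W$ with $W_j$ replaced by $W_j'$. Condition on $V$, $W_M$ and the unordered pairs $\{W_j,W_j'\}$. Use coordinatewise replacement in the first case and Lemma 5.1 in the second. In both cases,
$$E|m(W)-m(W')|\le Cs\lambda^2\ell^2+2\sum_{j\in J}E\{b_jI_{\mathcal E_j}|m(W)-m(W^{(j)})|\}.\tag{5.7}$$

We now bound the last sum. Put $a_{jl}=\chi(g_j(x_l+2h)-g_j(x_l-2h))$. Almost surely, $|m(W)-m(W^{(j)})|$ is the mass that $|m(dx,W_{-j})|$ gives to the interval between $W_j$ and $W_j'$. On $\mathcal E_j$, every $x$ in this interval satisfies $b_j\le\sum_la_{jl}\psi_l(x)$.

Given $V$, $W_M$ and $W_{J\setminus\{j\}}$, the interval contains $x$ with probability
$$2\Phi(z)\Phi(-z)\le3\varphi(z),\qquad z=(x-V_j)/\sigma.$$
The right side is $3\sigma$ times the conditional density of $W_j$ at $x$. Given $W_{\mathcal A\setminus\{j\}}$, these Gaussian densities average, at every $x$, to the conditional density of $W_j$. Fubini's theorem thus gives
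$$E\{b_jI_{\mathcal E_j}|m(W)-m(W^{(j)})|\}\le3\sigma\sum_la_{jl}|\mu_{jl}|.\tag{5.8}$$

It remains to bound the $a_{jl}$. Divide $[x_l-2h,x_l+2h]$ into $N=\lceil4h/\sigma\rceil\le C\sqrt\ell$ intervals $[y,y+\delta]$ of common length $\delta\in[\sigma/2,\sigma]$. By subadditivity of $\chi$,
$$a_{jl}^2\le N\sum_y\chi(g_j(y+\delta)-g_j(y))^2.$$
On the event $\{y-\delta\le W_j<y,\ y+\delta<W_j'\le y+2\delta\}$, we have $b_j\ge\chi(g_j(y+\delta)-g_j(y))$.

Given $W_j=w$ in this range, $W_j'$ is normal with mean $(1-\sigma^2)w$ and variance in $[\sigma^2,2\sigma^2]$, and $\sigma^2|w|\le\sigma$. By (5.4), the event has probability at least $c\sigma q_l$. As $l$ and $y$ vary, at most five such events occur together. Therefore
$$\sum_{j\in J}\sum_la_{jl}^2q_l\le\frac{CN}\sigma\sum_{j\in J}Eb_j^2\le C\ell^{5/2}.$$
Combine this with (5.6)–(5.8) and the Cauchy–Schwarz inequality. □

Two standard facts are used below. First, the median of means of $N\ge C\log p$ i.i.d. variables of variance $v$ has error at most $C\sqrt{v\log p/N}$, except with probability $p^{-5}$. This follows from the inequalities of Chebyshev and Hoeffding. Second, for square-integrable $\phi_k$,
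$$\mathrm{Var}\sum_k\phi_k(W_k)\le\kappa\sum_k\mathrm{Var}\,\phi_k(W_k).\tag{5.9}$$
This follows from the Hermite expansion, because the Schur product theorem bounds the eigenvalues of every positive integer entrywise power of $\Sigma$ by $\kappa$; see [14].

**Lemma 5.4.** *With probability at least $1-1/(2p)$, the following hold for all $j$ and $l$. Norms and expectations refer to a new observation.*

*(a) $|\widehat U-U|\le C\lambda$ and $\|\widehat W_j-W_j\|_2\le C\lambda\sqrt\ell$. If $W_j$ or $\widehat W_j$ is within $h$ of $x_l$, then $|\widehat W_j-W_j|\le C\lambda/\sqrt{q_l}\le h$.*

*(b) $|\widehat\theta-\theta|_2\le C\sqrt s\,\lambda\ell^{3/2}$.*

*(c) There is $\alpha_j\in\mathbb R^p$ with $|\alpha_j|_2\le C$ and $c_j:=(\Sigma\alpha_j)_j\ge c$ such that*
$$\|e_j-\alpha_j^TW\|_2+|\widehat c_j-c_j|+\max_{k\ne j}|(\Sigma\alpha_j)_k|\le C\lambda\sqrt\ell.$$

*Proof.* The exceptional events below have total probability $O(p^{-2})$.

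(a) The bound on $\widehat U$ is the Dvoretzky–Kiefer–Wolfowitz inequality. Apply Bernstein's inequality at the quantiles of order $i/n$, and use monotonicity between them. Uniformly in $j$ and $X_j$,
$$|\widehat F_j(X_j)-F_j(X_j)|\le C\{\lambda\sqrt{q(W_j)}+\lambda^2\}.$$
Let $C_0$ be a large constant. If $q(W_j)\ge C_0\lambda^2$, the right side is at most $q(W_j)/2$. Since $(\Phi^{-1})'(u)\le2/\min(u,1-u)$, we obtain $q(\widehat W_j)\asymp q(W_j)$ and
$$|\widehat W_j-W_j|\le C\lambda/\sqrt{q(W_j)}.$$
If $q(W_j)<C_0\lambda^2$, then $q(\widehat W_j)\le C\lambda^2$, and by (5.4) neither point is within $h$ of a grid point. This proves the last assertion of (a).

Finally, $q(W_j)$ is uniform on $(0,1/2)$, $|\widehat W_j|\le\Lambda$, and $W_j^2\le2\log\{1/q(W_j)\}$. Integrating over the two regions gives $E(\widehat W_j-W_j)^2\le C\lambda^2\ell$. Together with (5.9), this implies
$$\mathrm{sd}\{\alpha^T(\widehat W-W)\}\le C\lambda\sqrt\ell\,|\alpha|_2\quad\text{for all }\alpha\in\mathbb R^p.\tag{5.10}$$

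(b) Put $t=\lambda\ell^{3/2}$, and suppose that the current iterate satisfies $|\vartheta|_2\le4\kappa$. By (a) and (5.10), the covariance estimated in Step 2 is within $C\lambda\sqrt\ell$ of $(\Sigma(\theta-\vartheta))_k$. Its summands have variance at most $C\ell$, and the fresh batch contains at least $cn/\ell$ pairs. Hence
$$|\widehat\zeta-\Sigma(\theta-\vartheta)|_\infty\le C\lambda\ell\le t.$$
Let $z=(I-\Sigma/\kappa)(\vartheta-\theta)$. After soft thresholding, the error in coordinate $k$ is at most $|z_k|$ if $k\notin\mathcal A$, and at most $|z_k|+2t/\kappa$ otherwise. The new iterate $\vartheta^+$ thus satisfies
$$|\vartheta^+-\theta|_2\le(1-\kappa^{-2})|\vartheta-\theta|_2+2\sqrt s\,t/\kappa.$$
After $i$ rounds the error is at most $(1-\kappa^{-2})^i\sqrt\kappa+2\kappa\sqrt s\,t$. By (5.3), this maintains $|\vartheta|_2\le4\kappa$. Taking $i=\lceil\kappa^2\ell\rceil$ proves (b).

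(c) Fix $j$, and define
$$\Psi(v)=2\lambda^{-2}\log\Big\{p^{-1}\sum_k\cosh(\eta_0v_k)\Big\}.$$
Then $\Psi(0)=0$, $\nabla\Psi(v_{i-1})=\gamma_i$, and $x^T\nabla^2\Psi\,x\le|x|_\infty^2/(2\Lambda^2)$. Moreover,
$$\Psi(v)\ge\max\{0,\ |v|_\infty/(\lambda\Lambda)-4n\}.$$
Since $|Z_i|_\infty\le\Lambda$, Taylor's formula gives $\Psi(v_i)-\Psi(v_{i-1})\le r_i(\widehat W_{ij}-r_i)+r_i^2/4$. Summing over $i$,
$$\Psi(v_{n_0})+\frac34\sum_ir_i^2\le\sum_ir_i\widehat W_{ij}\le\sum_i\widehat W_{ij}^2+\frac14\sum_ir_i^2.\tag{5.11}$$
Bernstein's inequality and (a) give $\sum_i\widehat W_{ij}^2\le Cn$. Therefore $\sum_ir_i^2\le Cn$ and $|v_{n_0}|_\infty\le Cn\lambda\Lambda$.

We next pass to population moments. Write $E_{i-1}$ for expectation given the past. We have $|r_i|\le\Lambda+1/\lambda\le2/\lambda$. Using $e^{-x}\le1-x/2$ on $[0,1]$, the process
$$\exp\Big\{\frac{\lambda^2}4\sum_{i\le i'}\big(\tfrac12E_{i-1}r_i^2-r_i^2\big)\Big\}$$
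is a supermartingale in $i'$. Except with probability $p^{-4}$, it follows that
$$\sum_iE_{i-1}r_i^2\le2\sum_ir_i^2+32n\le Cn.$$
Jensen's inequality then gives $\|e_j\|_2\le C$.

Freedman's inequality [11] states that a martingale with increments bounded by $b$ exceeds $x$ in absolute value, while its predictable variance is at most $v$, with probability at most $2\exp\{-x^2/(2v+2bx)\}$. Apply it to the centered sums of $r_iZ_{ik}$ and of $r_i\widehat W_{ij}$, with $b=4\Lambda/\lambda$, $v=Cn\Lambda^2$ and $x=C'n\lambda\Lambda$ for a large $C'$. Together with the bound on $v_{n_0}$, this yields
$$|Ee_j|+\max_{k\ne j}|E(e_j\widehat W_k)|+|\widehat c_j-E(e_j\widehat W_j)|\le C\lambda\sqrt\ell.\tag{5.12}$$

Write $e_j=\alpha_j^T\widehat W+\text{constant}$. By (5.10) and (5.3), $\mathrm{sd}(e_j)\ge|\alpha_j|_2/(2\sqrt\kappa)$, so $|\alpha_j|_2\le C$. Now (5.10), (5.12) and (a) give the displayed bound in (c).

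Finally we bound $c_j$ from below. Given the past, $r_i$ is the sum of a constant, a normal variable with standard deviation $\varsigma\ge\kappa^{-1/2}$, and a remainder. By (5.10), the remainder has $L^2$ norm at most $C\lambda\sqrt\ell\,\varsigma$. The first two terms together exceed $\varsigma/2$ in absolute value with probability at least $0.6$. So $|r_i|\ge1/(4\sqrt\kappa)$ with conditional probability at least $1/2$.

Azuma's inequality gives $\sum_ir_i^2\ge cn$, except with probability $e^{-cn}\le p^{-4}$. The first inequality in (5.11) now implies $\widehat c_j\ge c$, and hence $c_j\ge c$. □

*Proof of Theorem 3.1.* Condition on the first three parts of the sample, on the event of Lemma 5.4. Both $\psi_l(W_j)$ and $\psi_l(\widehat W_j)$, as well as the corresponding values of $\psi_l'$, vanish unless $|W_j-x_l|\le2h$. This event has probability at most $Cq_l$, and on it $E\{(\alpha_j^TW)^2\mid W_j\}\le C\ell$. Since $\lambda^2\le q_l$, the bracket in (3.1) has $L^2$ norm at most $C\sqrt{\ell q_l}$. With probability at least $1-1/(2p)$, every $T_{jl}$ is therefore within $C\lambda\sqrt{\ell q_l}$ of the mean of (3.1).

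In this mean, replace $\widehat U$ by $U$, then $e_j$ by $\alpha_j^TW$, and then $\widehat c_j$ by $c_j$. By Lemma 5.4 and the Cauchy–Schwarz inequality, each replacement changes the mean by at most $C\lambda\ell\sqrt{q_l}$. The functions $\psi_l$ and $\psi_l'$ have Lipschitz constants $C/h$ and $C/h^2$. So replacing $\widehat W_j$ by $W_j$ changes the mean by at most
$$Cq_l\frac{\lambda}{\sqrt{q_l}}\Big(\frac{\sqrt\ell}h+\frac1{h^2}\Big)\le C\lambda\ell\sqrt{q_l}.$$
By (5.5), the resulting mean equals $\sum_k(\Sigma\alpha_j)_kB^l_{jk}$. Thus
$$|T_{jl}-c_jB^l_{jj}|\le C\lambda\ell\sqrt{q_l}+|R^l_j|,\qquad R^l_j=\sum_{k\in\mathcal A\setminus\{j\}}(\Sigma\alpha_j)_kB^l_{jk}.$$
Lemmas 5.2 and 5.4(c) control all $p$ remainders together:
$$\sum_{j=1}^p(R^l_j)^2\le Cs\lambda^2\ell\sum_{j,k}(B^l_{jk})^2\le Cs\lambda^2\ell^2q_l.$$

Define $\tau_j^2=\theta_j^2+c_j^2\sum_l(B^l_{jj})^2/q_l$, which is zero for $j\notin\mathcal A$. Sum the preceding bounds over the at most $C\ell$ grid points, and use Lemma 5.4(b). For every set $K$ with $|K|\le s$,
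$$\Big\{\sum_{j\in K}(\widehat\tau_j-\tau_j)^2\Big\}^{1/2}\le C\sqrt s\,\lambda\ell^{3/2}.\tag{5.13}$$

Let $J=\mathcal A\setminus\widehat M_{\rm it}$. Since $d\ge s$, the retained set contains a set $J'$ of $|J|$ inactive predictors, and $\sum_J\widehat\tau_j^2\le\sum_{J'}\widehat\tau_j^2$. Applying (5.13) to $J$ and to $J'$ gives
$$\Big(\sum_{j\in J}\tau_j^2\Big)^{1/2}\le C\sqrt s\,\lambda\ell^{3/2}.$$
Now $\mu_{jl}=B^l_{jj}+\bar\psi_l\theta_j$, and (5.4) gives $\sum_l\bar\psi_l^2/q_l\le C\sum_l\bar\psi_l\le C$. Since $c_j\ge c$, we have $\sum_l\mu_{jl}^2/q_l\le C\tau_j^2$. Lemmas 2.1 and 5.3, together with (5.3), yield
$$L(\widehat M_{\rm it})\le C\sqrt s\,\lambda\ell^{15/4}+Cs\lambda^2\ell^4\le C\sqrt s\,\lambda\ell^4.$$
Step 3 and the evaluation of $e_j$ take $O(np)$ operations for each $j$, and the remaining work is $O(pn\log n)$. □
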